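# A Tangent Plane Proof of the Progress Bound for AdaBoost.LC

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Amit, Dekel and Singer that bounds from below the decrease in loss on each round of their multilabel boosting algorithm, AdaBoost.LC. The proof rests on one observation: in suitable multiplicative variables the loss is concave, and its partial derivatives are the scores computed by the algorithm, scaled by the template weights. The theorem then says that this concave function lies below its tangent plane. The argument applies to all coverings, all admissible templates and all base hypotheses with values in $[-1,1]$.

## 1 Introduction

The subject of this paper is the analysis of boosting for multilabel categorization, where each instance has a set of relevant labels. Amit, Dekel and Singer [1] let the user group the labels into possibly overlapping sets, and charge one error for each set that contains a mispredicted label. Their algorithm, AdaBoost.LC, minimizes a smooth proxy for this error. Their main theorem guarantees a decrease on every round, expressed through quantities of the form $(\sqrt{W^+}-\sqrt{W^-})^2$.

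The analysis in [1] extends that of Collins, Schapire and Singer [2], and related bounds appear in [3, 4]. Zhang, Kwok and Yeung [7] rederived updates of [2] as surrogate minimization, without Bregman distances. For logarithmic losses, the proofs known to us all build the bound in stages. One estimate removes the logarithm, and Jensen's inequality separates the hypotheses. The resulting terms are then regrouped by sign until $W^+$ and $W^-$ appear.

We obtain the bound by differentiating once. A step $d$ enters the loss through powers of $e^{-d}$ and $e^{d}$. If these two numbers are treated as independent variables, the loss is concave, and the bound can be read off its gradient.

The closest earlier idea is due to Yuille and Rangarajan [6]. They express generalized iterative scaling as a concave-convex procedure by exponentiating the parameters, which makes the log-partition function concave. We borrow that change of variables. Handling negative exponents through reciprocals is also a known device; see Lange and Zhou [5]. Our contribution is the observation that, with a separate variable for each reciprocal, the whole theorem of [1] is a single tangent plane inequality.

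Sec. 2 fixes the notation. Sec. 3 recalls the algorithm and proves the theorem. Sec. 4 compares the proof with the earlier ones.

## 2 Problem Setting

We keep the notation of [1]. Vectors are set in bold and their coordinates carry superscripts. We write $[k]=\{1,\dots,k\}$ and $[z]_+=\max\{z,0\}$, so that
$$[z]_+-[-z]_+=z\ ,\qquad [z]_++[-z]_+=|z|\ .$$
Logarithms are natural.

The training set is $S=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^m$, with $\mathbf x_i\in\mathcal X$ and $\mathbf y_i\in\{-1,1\}^k$. A covering $\mathcal A$ assigns to each labeling $\mathbf y$ a multiset of $n(\mathbf y)$ vectors in $\{0,1\}^k$, each marking a set of labels. In a term that concerns example $i$, the symbol $\mathbf a_s$ stands for the $s$'th member of $\mathcal A(\mathbf y_i)$. The loss of a predictor $\mathbf f:\mathcal X\to\mathbb R^k$ is
$$L(\mathbf f,S,\mathcal A)=\frac1m\sum_{i=1}^m\sum_{s=1}^{n(\mathbf y_i)}\log\Big(1+\sum_{l=1}^k a_s^l\,e^{-y_i^lf^l(\mathbf x_i)}\Big)\ .$$

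Predictors are built from base hypotheses $h_1,\dots,h_H:\mathcal X\to[-1,1]$. A set $\mathcal B\subset\mathbb R_+^H$ of templates specifies which hypotheses may be updated together and with what scaling. Every $\mathbf b\in\mathcal B$ satisfies $\|\mathbf b\|_1\le1$. From here on the indices range over $i\in[m]$, $s\in[n(\mathbf y_i)]$, $j\in[H]$ and $l\in[k]$.

## 3 AdaBoost.LC

Fig. 1 shows the round of AdaBoost.LC that takes $\mathbf f_t$ to $\mathbf f_{t+1}$. It weights the examples, gives each hypothesis a success score and a failure score on each label, and picks a template for each label. As in [1], the formula for $d_{j,l}$ presupposes positive scores. Zero scores are treated after the proof.

> **Weights:** $\displaystyle q(i,s,l)=\frac{a_s^l\,e^{-y_i^lf_t^l(\mathbf x_i)}}{1+\sum_{r=1}^k a_s^r\,e^{-y_i^rf_t^r(\mathbf x_i)}}$
>
> **Scores:** $\displaystyle W^\pm_{j,l}=\sum_{i,s}q(i,s,l)\,\big[\pm y_i^lh_j(\mathbf x_i)\big]_+$
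>
> **Steps:** $\displaystyle d_{j,l}=\tfrac12\log\big(W^+_{j,l}/W^-_{j,l}\big)$
>
> **Templates:** $\displaystyle \mathbf b_l=\arg\max_{\mathbf b\in\mathcal B}\sum_j b^j\Big(\sqrt{W^+_{j,l}}-\sqrt{W^-_{j,l}}\Big)^2$
>
> **Update:** $\displaystyle f^l_{t+1}=f^l_t+\sum_j b_l^j\,d_{j,l}\,h_j$

Figure 1: One round of AdaBoost.LC [1].

The main result of [1] is the following guarantee for this round.

**Theorem 3.1** (Amit, Dekel and Singer). *For every training set $S$ of $m$ examples, every covering $\mathcal A$ and every set of templates $\mathcal B$, the round in Fig. 1 satisfies*
$$L(\mathbf f_t,S,\mathcal A)-L(\mathbf f_{t+1},S,\mathcal A)\ \ge\ \frac1m\sum_{l=1}^k\max_{\mathbf b\in\mathcal B}\sum_{j=1}^H b^j\Big(\sqrt{W^+_{j,l}}-\sqrt{W^-_{j,l}}\Big)^2 .$$

*Proof.* For positive variables $\mathbf u=(u_{j,l})$ and $\mathbf v=(v_{j,l})$, let
$$G(\mathbf u,\mathbf v)=\sum_{i,s}\log\Big(1+\sum_l a_s^l\,e^{-y_i^lf_t^l(\mathbf x_i)}\prod_j u_{j,l}^{\,b_l^j[y_i^lh_j(\mathbf x_i)]_+}\;v_{j,l}^{\,b_l^j[-y_i^lh_j(\mathbf x_i)]_+}\Big)\ .$$
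Then $G(\mathbf 1,\mathbf 1)=mL(\mathbf f_t,S,\mathcal A)$ and $G(e^{-\mathbf d},e^{\mathbf d})=mL(\mathbf f_{t+1},S,\mathcal A)$, with exponentials taken coordinatewise.

In each product the exponents are nonnegative and sum to $\sum_j b_l^j|h_j(\mathbf x_i)|\le1$, so the product is concave.¹ Nonnegative combinations and logarithms of positive concave functions are concave, hence so is $G$.

At $(\mathbf 1,\mathbf 1)$ each product equals $1$ and its partial derivatives are its exponents. At that point the chain rule therefore gives
$$\frac{\partial G}{\partial u_{j,l}}=\sum_{i,s}q(i,s,l)\,b_l^j\,[y_i^lh_j(\mathbf x_i)]_+=b_l^jW^+_{j,l}\ ,\qquad\text{and likewise}\qquad\frac{\partial G}{\partial v_{j,l}}=b_l^jW^-_{j,l}\ .$$
Since $G$ lies below its tangent plane,
$$G(\mathbf 1,\mathbf 1)-G(e^{-\mathbf d},e^{\mathbf d})\ \ge\ \sum_{l,j}b_l^j\Big[W^+_{j,l}\big(1-e^{-d_{j,l}}\big)+W^-_{j,l}\big(1-e^{d_{j,l}}\big)\Big]\ .\tag{1}$$
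The bracket equals $\big(\sqrt{W^+_{j,l}}-\sqrt{W^-_{j,l}}\big)^2$, because $W^+_{j,l}e^{-d_{j,l}}=W^-_{j,l}e^{d_{j,l}}=\sqrt{W^+_{j,l}W^-_{j,l}}$. Each $\mathbf b_l$ attains the maximum in the statement, so dividing by $m$ finishes the proof. □

¹ This is the familiar concavity of a weighted geometric mean. To check it, let $M(\mathbf z)=\prod_r z_r^{p_r}$ on the positive orthant, with $p_r\ge0$ and $\sum_r p_r\le1$. The second derivative of $M$ at $\mathbf z$ in any direction $(\xi_rz_r)_r$ is $M(\mathbf z)\big[(\sum_r p_r\xi_r)^2-\sum_r p_r\xi_r^2\big]$, which is at most $0$ by the Cauchy–Schwarz inequality.

Eq. (1) holds for arbitrary real steps, so it also settles the case of zero scores, which [1] leaves implicit. If $W^+_{j,l}=W^-_{j,l}=0$, the bracket is zero whatever step is taken. If only $W^-_{j,l}$ is zero, we read the update as the limit $d_{j,l}\to+\infty$, and the bracket tends to the required value $W^+_{j,l}$. The loss converges as well, since $G$ then does not depend on $v_{j,l}$ and extends continuously to nonnegative arguments. The case where only $W^+_{j,l}$ is zero is symmetric.

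## 4 Discussion

The proof in [1], which follows the pattern of [2], has five stages:

1. Write each difference of losses as the logarithm of a ratio and linearize it.
2. Derive a recursion for the exponential terms and use it to bring in the weights $q$.
3. Split each increment into a magnitude and a sign, and apply Jensen's inequality with weights that may sum to less than one.
4. Exchange the sums and collect terms by sign to recover $W^\pm$.
5. Substitute the step $d$.

The first four stages arrive at Eq. (8) of [1], which is the right-hand side of our Eq. (1). We keep the fifth stage and replace the others by the definition of $G$ and one derivative. Convexity is still needed: the concavity of the logarithm and of the geometric mean are the counterparts of the two estimates in [1]. Here they serve only to recognize that $G$ is concave. No intermediate bound is written down, so none has to be normalized, rearranged or split by sign.

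The proof also accounts for each part of Fig. 1. The constraint $\|\mathbf b\|_1\le1$ makes $G$ concave. The weights come from the chain rule, and the scores, scaled by the templates, form the gradient. The steps minimize the tangent plane over the points with $u_{j,l}v_{j,l}=1$, and the templates are chosen to make that minimum as low as possible.
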